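# Tail Envelopes and Exact Conditions for Full Robustness in a Bayesian Scale Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian scale model is fully robust if its posterior converges to the posterior given the non-conflicting information when outliers, or the prior's scale, tend to 0 or ∞ at arbitrary rates. Desgagné (2013) gave sufficient conditions for log-exponentially varying tails and suggested slow variation as a wider setting. We consider continuous positive densities, monotone in the tails for the conflicting sources, and assume no form for these tails. Full robustness forces the conflicting tails to be regularly varying, with exponents that sum to zero. It holds under every proper non-conflicting prior if and only if, in addition, the non-conflicting likelihood times an explicit envelope is bounded. For a given prior, the envelope decides robustness up to one observation. It decides exactly when the conflicting tails are slowly varying and satisfy a product bound, a class which we show to be maximal. Weighted versions of these criteria govern posterior expectations. Slow variation alone does not give a majority rule: for a common slowly varying tail, the proportion of one-sided outliers rejected under every proper prior has a threshold 1/(1+κ), and every threshold in [0, 1/2] occurs.

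**Keywords:** Bayesian robustness, conflicting information, envelope, slowly varying functions, subexponential densities, posterior expectations

## 1 Introduction

When a prior and a set of observations disagree, the tails of their densities determine which sources the posterior follows. A modeller who wants extreme values to be discarded therefore needs to know which tails discard them.

For a location parameter, sufficient conditions were given by Dawid (1973) and O'Hagan (1979), and for several conflicts diverging at arbitrary rates by Desgagné and Angers (2007). Andrade and Omey (2013) brought subexponential and related classes to the problem. For a scale parameter, Andrade and O'Hagan (2006) obtained partial robustness. Desgagné (2013) obtained full robustness for log-exponentially varying conflicting tails, under a comparison with the non-conflicting tails. He asked whether the class could be widened, suggesting slow variation, and whether posterior expectations converge.

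Later work has mainly added parameters; see Desgagné (2015), Gagnon et al. (2020), Hamura et al. (2022) and Gagnon (2023, 2025). It assumes regularly or log-regularly varying tails, and treats necessity within such families or informally. We keep a single parameter, remove the assumption on the form of the tails, and prove converses. To our knowledge, no such characterization was available.

Several tools are borrowed. Our envelope is a one-sided version of the dominating function of Dawid (1973), and the sufficiency half of Theorem 1 b) is his dominated convergence argument. A similar supremum, and subadditivity of the log-density, appear in the breakdown analyses of Huber (1984) and Mizera and Müller (1999). Our product bound is a density version of O-subexponentiality (Klüppelberg, 1990). Sufficient conditions for a single conflict parallel those for Breiman's lemma (Denisov and Zwart, 2007), and the proof of Proposition 2 b) adapts an argument of Pitman (1980).

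In Section 2, we define envelopes and product-bounded tails. In Section 3.1, we describe the model. In Section 3.2, we state the main theorem and deduce the theorem of Desgagné (2013), together with its converse and its extension to expectations. In Section 3.3, we show that our class of tails is maximal, and we count the outliers that a common tail can reject.

In Section 4, we construct slowly varying densities with any prescribed tolerance to outliers. Section 5 contains examples, Section 6 concludes, and Section 7 contains the proofs.

## 2 Envelopes and product-bounded tails

### 2.1 Definitions

A function $h:(0,\infty)\to(0,\infty)$ has *monotone tails* if it is non-decreasing near 0 and non-increasing near ∞. It is *admissible* if it is also continuous and $\int_0^\infty h(z)\,dz/z<\infty$. The typical case is $h(z)=zf(z)$ for a density $f$. In this section $h$ is admissible, and square brackets give the version of a statement at 0.

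We write $u\asymp v$ if $u/v$ is bounded away from 0 and ∞. A positive function $u$ is *moderate* if $u(\sigma')\le Cu(\sigma)$ whenever $1/e\le\sigma'/\sigma\le e$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Definition 1** (Regular variation). *The function $h$ is regularly varying at $\infty[0]$ with exponent $a$ if, for every $\sigma>0$,*
$$h(x/\sigma)/h(x)\to\sigma^a\quad\text{as }x\to\infty[0].$$
*It is slowly varying if $a=0$.*

Monotonicity implies $a\ge0$ at ∞ and $a\le0$ at 0.

**Definition 2** (Envelope). *The envelope of $h$ at $\infty[0]$ is*
$$M(\sigma)=\sup\{h(x/\sigma)/h(x):\ x\ge\max(1,\sigma)\ [x\le\min(1,\sigma)]\}.$$
*The index of $h$ at ∞ is $\kappa=\limsup_{\sigma\to\infty}\log M(\sigma)/\log(1/h(\sigma))$.*

Thus $M(\sigma)$ is the strongest support that an outlier can give to $\sigma$, relative to the value 1.

**Definition 3** (Product-bounded tail). *The function $h$ is product-bounded at $\infty[0]$ if*
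$$\left|\int_1^z h(\sigma)h(z/\sigma)\,\frac{d\sigma}{\sigma}\right|\le Ch(z)\quad\text{for all }z\ge1\ [z\le1].$$

This holds at ∞ whenever $u\mapsto h(e^u)$, $u\geq 0$, is proportional to a subexponential density.

### 2.2 Properties

We state the properties at ∞. Those at 0 follow by replacing $h(z)$ with $h(1/z)$ and $\sigma$ with $1/\sigma$.

**Proposition 1** (Envelope). *Let $h$ be regularly varying at ∞ with exponent $a$.*

- **a)** *$M$ is finite, lower semicontinuous and moderate. Moreover $M(\sigma)\ge\sigma^a$ for all $\sigma$, and $M(\sigma)\ge h(1)/h(\sigma)$ for $\sigma\ge1$. In particular, $\kappa\ge1$.*
- **b)** *If $a=0$, then $M\asymp1$ on $(0,1]$.*
- **c)** *If $h$ is product-bounded at ∞, then $M\asymp1/h$ on $[1,\infty)$, and so $\kappa=1$.*

Proof. See Section 7.1.

Following Desgagné (2013), $h$ is *log-exponentially varying* at ∞ if, for large $z$,
$$h(z)=\exp\{-\delta(\log z)^\gamma\}(\log z)^{-\alpha}S(z),$$
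where $\gamma,\delta\ge0$ and $S(z^\nu)\sim S(z)$ for every $\nu>0$.

**Proposition 2** (Product-bounded tails). *The function $h$ is slowly varying and product-bounded at ∞ in each of the following cases:*

- **a)** *$h$ is log-exponentially varying with $\gamma<1$;*
- **b)** *$h$ is slowly varying and $h(e^u)\sim e^{-\rho(u)}$, where $\rho$ is twice continuously differentiable for large $u$ and $u^2\rho''(u)$ has a limit in $[-\infty,\infty]$.*

Proof. See Section 7.2.

Say that a tail has *closed form* if $h(e^u)\sim e^{-\rho(u)}$, where $\rho$ is built from $u$ and real constants by arithmetic operations, exp and log. Such functions are stable under differentiation, and each has a limit in $[-\infty,\infty]$ (Hardy, 1910). Hence every slowly varying tail of closed form is product-bounded. An example not covered by a) is $\rho(u)=u/\log(e+u)$.

## 3 Conflict resolution for a scale parameter

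### 3.1 Model and notation

Given $\sigma$, the observations $X_1,\dots,X_n$ are independent with densities $(1/\sigma)f_i(x_i/\sigma)$. The prior density of $\sigma$ is $(1/\phi)\pi(\sigma/\phi)$. We treat the prior as source number 0 by setting
$$x_0=\phi,\qquad h_0(z)=(1/z)\pi(1/z),\qquad h_i(z)=zf_i(z)\quad(i\ge1).$$
The posterior then satisfies
$$\sigma\pi(\sigma\mid\mathbf x)\propto\prod_{i=0}^n h_i(x_i/\sigma).\tag{1}$$

The sources $0,\dots,n$ are split into three sets. The value $x_i$ is fixed for $i\in\mathcal F$, tends to 0 for $i\in\mathcal L$, and tends to ∞ for $i\in\mathcal R$. The set $\mathcal C=\mathcal L\cup\mathcal R$ of conflicting sources is non-empty. The *conflicting tail* of $h_i$ is its tail at 0 if $i\in\mathcal L$ and its tail at ∞ if $i\in\mathcal R$.

Let $\omega$ be the minimum of the $1/x_i$, $i\in\mathcal L$, and the $x_i$, $i\in\mathcal R$. The limit $\omega\to\infty$ places no constraint on the relative rates. The density $\pi(\sigma\mid\mathbf x_{\mathcal F})$ is defined by (1) with the product restricted to $\mathcal F$.

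We assume throughout that:

- **i)** all the $h_i$ are continuous and positive, and $h_1,\dots,h_n$ are bounded;
- **ii)** $h_i$ is admissible for $i\in\mathcal C$;
- **iii)** $\pi(\sigma\mid\mathbf x_{\mathcal F})$ is proper.

The fixed sources need not have monotone tails, and a fixed prior may be improper. The marginal density of the data is proportional to $Z(\mathbf x)\prod_{i\in\mathcal C}h_i(x_i)\big/\prod_{i=1}^n x_i$, where
$$Z(\mathbf x)=\int_0^\infty\pi(\sigma\mid\mathbf x_{\mathcal F})\prod_{i\in\mathcal C}\frac{h_i(x_i/\sigma)}{h_i(x_i)}\,d\sigma .$$
Result a) of Desgagné (2013, Theorem 1), on the marginal, is the statement $Z(\mathbf x)\to1$.

The model is *fully robust* if $\sigma\mid\mathbf x$ converges in distribution to $\sigma\mid\mathbf x_{\mathcal F}$ as $\omega\to\infty$. A *weight* is a continuous function $w\ge1$. The model is *$w$-robust* if $E[w(\sigma)\mid\mathbf x_{\mathcal F}]<\infty$ and
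$$\int_0^\infty w(\sigma)\,|\pi(\sigma\mid\mathbf x)-\pi(\sigma\mid\mathbf x_{\mathcal F})|\,d\sigma\to0\quad\text{as }\omega\to\infty .$$
This implies full robustness and the convergence of the posterior expectation of every function dominated by $w$.

### 3.2 Conditions for robustness

Let $M_i$ be the envelope of the conflicting tail of $h_i$, and set
$$M(\sigma)=\prod_{i\in\mathcal C}M_i(\sigma),\qquad D(z)=\int_z^{ez}w(\sigma)M(\sigma)\pi(\sigma\mid\mathbf x_{\mathcal F})\,d\sigma .$$
We use the following condition.

> **(V)** Every conflicting tail is regularly varying, and the exponents satisfy $\sum_{i\in\mathcal C}a_i=0$.

If all conflicts are on the same side, (V) says that every conflicting tail is slowly varying.

**Theorem 1** (Robustness). *Let $w$ be a weight.*

**a)** *Full robustness implies (V). It also implies that $Z(\mathbf x)\to1$, that $\pi(\sigma\mid\mathbf x)/\pi(\sigma\mid\mathbf x_{\mathcal F})\to1$ uniformly on compact subsets of $(0,\infty)$, and that the model is 1-robust.*

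**b)** *Under (V),*
$$E[w(\sigma)M(\sigma)\mid\mathbf x_{\mathcal F}]<\infty\ \Longrightarrow\ w\text{-robust}\ \Longrightarrow\ D\text{ is bounded}.$$
*If (V) holds and $D$ is bounded, the model becomes $w$-robust after adding one fixed observation with any admissible $zf(z)$.*

**c)** *Let $0\in\mathcal F$. The model is $w$-robust for every continuous, positive, proper prior if and only if (V) holds and*
$$\sup_{\sigma>0}\ w(\sigma)M(\sigma)\prod_{i\in\mathcal F\setminus\{0\}}h_i(x_i/\sigma)<\infty .\tag{2}$$

**d)** *Suppose that the conflicting tails are slowly varying, and that each non-empty set among $\mathcal L,\mathcal R$ contains a source whose conflicting tail is product-bounded. Then the model is $w$-robust if and only if*
$$E[w(\sigma)\mid\mathbf x_{\mathcal F}]<\infty\quad\text{and}\quad D(z)\to0\ \text{ as }|\log z|\to\infty .$$
*The "only if" part does not require a product-bounded tail.*

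Proof. See Section 7.3.

By a), the usual notions of full robustness coincide, so the case $w=1$ of b), c) and d) concerns convergence in distribution. By a) and Scheffé's lemma, a fully robust model is $w$-robust exactly when $E[w(\sigma)\mid\mathbf x]\to E[w(\sigma)\mid\mathbf x_{\mathcal F}]<\infty$. The theorem therefore also decides the convergence of posterior moments.

Result c) makes no assumption on the form of the tails. In d), a single well-behaved tail on each side suffices, and the other conflicting tails may be any slowly varying functions. When all of them are product-bounded, the envelope can be eliminated.

**Corollary 1** (Comparison of tails). *Suppose that every conflicting tail is slowly varying and product-bounded, and that $h_i$ has monotone tails for $i\in\mathcal F$. Let $w$ be a moderate weight with $E[w(\sigma)\mid\mathbf x_{\mathcal F}]<\infty$. Then the model is $w$-robust if and only if*
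$$\lim_{z\to0}\frac{w(z)\prod_{i\in\mathcal F}h_i(1/z)}{\prod_{i\in\mathcal L}h_i(z)}=0\quad\text{and}\quad\lim_{z\to\infty}\frac{w(z)\prod_{i\in\mathcal F}h_i(1/z)}{\prod_{i\in\mathcal R}h_i(z)}=0 .\tag{3}$$
*In that case $w(\sigma)\sigma\pi(\sigma\mid\mathbf x_{\mathcal F})\to0$ as $|\log\sigma|\to\infty$, and*
$$\sup_{\sigma>0}\ w(\sigma)\,\sigma\,|\pi(\sigma\mid\mathbf x)-\pi(\sigma\mid\mathbf x_{\mathcal F})|\to0\quad\text{as }\omega\to\infty .$$

Proof. See Section 7.4.

For $w=1$, the limits (3) are conditions iii) and iv) of Desgagné (2013, Theorem 1). His conditions i) and ii) require log-exponentially varying conflicting tails with $\gamma<1$. By Proposition 2 a), Corollary 1 and Theorem 1 a) contain his four conclusions and show that iii) and iv) are necessary.

Proposition 2 b) also confirms his suggestion for tails of closed form. Suppose that the conflicting tails have closed form, that the conflicts are on one side, and that all tails are monotone. Then full robustness is equivalent to slow variation together with (3) for $w=1$.

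### 3.3 Special cases

#### One observation against the prior

The product bound in Corollary 1 cannot be weakened, even in the simplest model. Take $n=1$, $\phi=1$ and $x_1\to\infty$. By Theorem 1 a), $h_1$ must be slowly varying at ∞.

**Theorem 2** (Maximality). *In this model, let $h_1$ be slowly varying at ∞, and consider priors for which $h_0$ is admissible. The following are equivalent:*

- **i)** *$h_1$ is product-bounded at ∞;*
- **ii)** *the model is fully robust for every such prior with $\pi(z)/f_1(z)\to0$ as $z\to\infty$;*
- **iii)** *the model is fully robust for every such prior with $z\pi(z)M(z)\to0$ as $z\to\infty$.*

Proof. See Section 7.5.

The slowly varying product-bounded tails are thus the largest class that can replace the log-exponentially varying ones in the theorem of Desgagné (2013). Outside this class, even the finer comparison with the envelope is not always sufficient.

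#### A common tail for all observations

Let $h$ be admissible and slowly varying at ∞, with envelope $M_h$ and index $\kappa$. Say that source $i$ *has tail $h$* if $h_i(z)\sim h_i(1/z)\sim h(z)$ as $z\to\infty$.

**Theorem 3** (Number of outliers). *Suppose that $0\in\mathcal F$ and that all observations have tail $h$. Let $k$ be the number of fixed observations and $m=\max(|\mathcal L|,|\mathcal R|)$.*

**a)** *The model is fully robust for every continuous, positive, proper prior if and only if $h^kM_h^m$ is bounded on $[1,\infty)$. This holds if $k>\kappa m$ and fails if $k<\kappa m$. For $k=m$, it holds if and only if*
$$h(x)h(z)\le Ch(xz)\quad\text{for all }x,z\ge1 .$$

**b)** *Full robustness fails for the prior $1/\sigma$ if $1\le k<\kappa m$, and for a prior with tail $h$ if $k+1<\kappa m$.*

Proof. See Section 7.6.

For outliers on one side, $k>\kappa m$ means $m/n<1/(1+\kappa)$. The threshold $1/2$ found for log-exponentially varying tails is the case $\kappa=1$.

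## 4 Slowly varying densities with a prescribed index

To show that other thresholds occur, we add rare, gentle ramps to the logarithm of a log-Pareto tail. Fix $\alpha>1$ and $\kappa\in[1,\infty]$. For integers $j\ge3$, let $t_j=e^{j^2}$, and let $b_j=\kappa\alpha\log j$ if $\kappa<\infty$ and $b_j=\sqrt j$ if $\kappa=\infty$. Define
$$\rho(u)=\alpha\log(1+u)+\sum_{j\ge3}b_j\min\Big\{1,\frac{(u-t_j)^+}{j}\Big\},\qquad h(z)=zf(z)\propto e^{-\rho(|\log z|)} .\tag{4}$$

**Proposition 3** (Prescribed index). *The function $h$ in (4) is admissible and slowly varying at 0 and ∞. It satisfies $\log(1/h(z))\sim\alpha\log\log z$ as $z\to\infty$, and its index is $\kappa$.*

Proof. See Section 7.7.

These densities are symmetric and unimodal on the log scale, and their log-densities are asymptotically those of a log-Student law. Yet the threshold $1/(1+\kappa)$ can take any value in $[0,1/2]$. For $\kappa=\infty$ and the prior $1/\sigma$, a single outlier fails to be rejected however many fixed observations there are. Hence slow variation cannot, in general, replace conditions i) and ii) of Desgagné (2013).

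## 5 Examples

**Combining opinions.** The example of Desgagné (2013) has a prior and five experts, one expert being too low and one too high. In his log-Student model, $h_i(z)\asymp(1+|\log z|)^{-6}$ for all six sources. Apply Corollary 1 with $w(\sigma)=1+|\log\sigma|^q$. The limiting posterior has a finite $q$-th absolute moment of $\log\sigma$ for $q<23$, but the posterior moment converges to it only for $q<18$.

Now give all six sources the tail (4) with $\alpha=6$, so that $k=3$ and $m=1$ in Theorem 3. For $\kappa=2$, the model is fully robust. This tail is not product-bounded, by Proposition 1 c), so it is neither subexponential on the log scale nor log-exponentially varying with $\gamma<1$. For $\kappa=5$, the model is not fully robust, although (3) holds with $w=1$.

**Blocks and free rates.** Andrade and O'Hagan (2006) let outliers move as a block. In general, this is not the worst case. Take $r\ge2$ large outliers. Let $h_i$, $i=1,\dots,r$, be given by (4) with $\kappa=r$, keeping only the ramps with $j\equiv i\pmod r$. Use the prior $1/\sigma$ and $k$ fixed observations with $zf(z)\asymp(1+|\log z|)^{-\alpha}$.

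If the outliers are equal, they act as one source with function $\prod_ih_i$. This is (4) with $(\alpha,\kappa)$ replaced by $(r\alpha,1)$, so its envelope is $(\log\sigma)^{r\alpha+o(1)}$. By Theorem 1 b), the block is rejected as soon as $k\ge r+1$.

On the other hand, a ramp with $\log\sigma-r<j\le\log\sigma$ gives $M_i(\sigma)\ge(\log\sigma-r)^{r\alpha}$ for each $i$ and large $\sigma$. So $D$ is unbounded when $k<r^2$, and rejection at free rates requires $k\ge r^2$.

**Cancellation.** Condition (V) cannot be replaced by slow variation. Take one small and one large outlier, both with $h_i(z)=\frac12\min(z,1/z)$. Their exponents are $-1$ and $1$, and their envelopes are $1/\sigma$ and $\sigma$. Thus $M\equiv1$, and Theorem 1 b) gives full robustness for any fixed sources.

## 6 Conclusion

For continuous positive densities whose conflicting tails are monotone, full robustness under every proper non-conflicting prior is equivalent to two conditions: balanced regular variation, and a pointwise bound involving the envelope. For a given prior, the comparison of tails of Desgagné (2013) is necessary and sufficient in the slowly varying product-bounded class, and that class is maximal. Weighted versions of the criteria govern posterior expectations.

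The results have two limits. For a given prior outside the hypotheses of Theorem 1 d), our necessary and sufficient conditions may differ, by at most one observation. Also, the model has a single parameter, so our results do not contain those for location–scale or regression models.

## 7 Proofs

We work on the log scale, with $\theta=\log\sigma$, $y=\log x$ and $g(u)=h(e^u)$, and we regard envelopes and weights as functions of $\theta$. Let
$$K(y,\theta)=\frac{g(y-\theta)}{g(y)},\qquad Q(y,\theta)=g(\theta)K(y,\theta).$$
Product-boundedness at ∞ means that $\int_0^yQ(y,\theta)\,d\theta$ is bounded over $y\ge0$. Statements about a right tail transfer to a left tail by reflection.

### 7.1 Proof of Proposition 1

Admissibility implies that $g$ is bounded and that
$$g(u)\le Cg(v)\quad(0\le v\le u),\qquad\sum_{j\in\mathbb Z}\sup_{[j,j+1]}g<\infty .\tag{5}$$
Regular variation bounds $g(u-1)/g(u)$ for large $u$. With monotonicity and continuity, this gives, for each $A>0$,
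$$g(u)\le C_A\,g(v)\quad(u,v\ge-1,\ |u-v|\le A).\tag{6}$$
On any compact set, $K(y,\cdot)$ is monotone for large $y$. Hence the convergence $K(y,\theta)\to e^{a\theta}$ is locally uniform.

With $\theta^\pm=\max(\pm\theta,0)$, Definition 2 reads
$$M(\theta)=\sup_{v\ge0}\frac{g(v+\theta^-)}{g(v+\theta^+)} .\tag{7}$$
As a supremum of continuous functions, $M$ is lower semicontinuous. It is moderate by (6), and therefore finite, since $M(0)=1$. The two lower bounds in a) follow by letting $v\to\infty$ and by taking $v=0$. Result b) follows from (5) and (7). Result c) follows from part iii) of the next lemma, which gives $K(y,\theta)\le C/g(\theta)$ for $y\ge\theta\ge0$. ∎

**Lemma 1.** *Let $h$ be admissible and regularly varying at ∞.*

- **i)** *$K(y,\theta)\le CM(\theta)$ for all $y\ge0$ and $\theta\in\mathbb R$.*
- **ii)** *For each $A\ge0$ there is $c_A>0$ with the following property. For every $t\in\mathbb R$, some $y\ge A+t^+$ satisfies $K(y,\theta)\ge c_AM(\theta)$ for all $\theta\in[t,t+1]$.*
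- **iii)** *If $h$ is product-bounded at ∞, then $\sup_{y\ge0}\sum_{j\ge0}\sup_{\theta\in[j,j+1]}Q(y,\theta)<\infty$.*

*Proof.* i) For $y\ge\theta$, this is the definition of $M$. For $0\le y<\theta$, (5) gives $K(y,\theta)\le C/g(y)\le C/g(\theta)\le CM(\theta)$.

ii) Choose $y'\ge t^+$ with $K(y',t)\ge M(t)/2$, and set $y=y'+A$. For $\theta\in[t,t+1]$ we have $y-\theta\ge-1$. So (6) compares $g(y-\theta)$ with $g(y'-t)$, and $g(y)$ with $g(y')$, with constants that do not depend on $t$. The claim follows because $M$ is moderate.

iii) If $j+1\le y$, then (6) bounds the $j$-th term by $C\int_j^{j+1}Q(y,\theta)\,d\theta$. These terms have a bounded sum by hypothesis. If $j+1>y$, then $g(\theta)\le Cg(y)$ on $[j,j+1]$ by (5) and (6). The $j$-th term is then at most $C\sup_{\theta\in[j,j+1]}g(y-\theta)$, and these terms have a bounded sum by (5). ∎

### 7.2 Proof of Proposition 2

a) Normalize $h$ so that $\int h(z)\,dz/z=1$. Propositions 3 and 4 of Desgagné (2013) state that such a function, with a monotone tail and $\gamma<1$, is slowly varying and satisfies $\int_0^\infty h(\sigma)h(z/\sigma)\,d\sigma/\sigma\sim2h(z)$. This implies the product bound.

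b) We have $\rho(u)\to\infty$ and $\rho(u+1)-\rho(u)\to0$. Let $\lambda=\lim u^2\rho''(u)$. Near ∞, the function $\rho''$ is integrable or has constant sign. So $\rho'$ has a limit, which must be 0. If $\lambda=\infty$, then $\rho'$ increases to 0 and is eventually negative, which contradicts $\rho\to\infty$.

Since $Q(y,\theta)=Q(y,y-\theta)$, it suffices to bound $\int_0^{y/2}Q(y,\theta)\,d\theta$ for large $y$.

If $\lambda$ is finite, then $|\rho'(u)|\le C/u$. Hence $Q(y,\theta)\le Cg(\theta)$ for $0\le\theta\le y/2$, and $g$ is integrable.

If $\lambda=-\infty$, choose $A>0$ such that $\rho''(u)\le-2/u^2$ for $u\ge A$. The function $b(u)=\rho(u)-u\rho'(u)$ has $b'(u)\ge2/u$ there, so $e^{-b(u)}\le Cu^{-2}$. For $A\le\theta\le y/2$, concavity gives
$$\rho(y)-\rho(y-\theta)\le\theta\rho'(y-\theta)\le\theta\rho'(\theta).$$
Hence $Q(y,\theta)\le Ce^{-b(\theta)}\le C\theta^{-2}$. For $0\le\theta\le A$, $Q$ is bounded by (6). ∎

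### 7.3 Proof of Theorem 1

Let $p$ and $p_{\mathbf y}$ be the densities of $\theta$ given $\mathbf x_{\mathcal F}$ and given $\mathbf x$. Then $p$ is continuous and positive, and
$$p_{\mathbf y}=\frac{pH_{\mathbf y}}{Z},\qquad H_{\mathbf y}(\theta)=\prod_{i\in\mathcal C}K_i(y_i,\theta),\qquad Z=\int pH_{\mathbf y} .$$
Write $D_t=D(e^t)=\int_t^{t+1}wMp$. Under (V), $H_{\mathbf y}\to1$ locally uniformly and $M\ge1$. Also $H_{\mathbf y}\le CM$ for $\omega\ge1$, by Lemma 1 i).

#### Proof of result a)

Assume full robustness, and let $I$ be a bounded interval. The function $1_I/p$ is bounded and has at most two discontinuities. Therefore
$$Z^{-1}\int_IH_{\mathbf y}\to|I|\quad\text{as }\omega\to\infty .\tag{8}$$

*Step 1: compactness.* Fix $j\in\mathcal R$; the case $j\in\mathcal L$ is symmetric. By (8), we can choose $A$ such that $\int_1^2H_{\mathbf y}\le2\int_{-1}^0H_{\mathbf y}$ whenever $\omega\ge e^A$, and such that $g_j$ is non-increasing on $[A-2,\infty)$.

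Freeze the other conflicting values at $y_i=A$ for $i\in\mathcal R$ and $y_i=-A$ for $i\in\mathcal L$. Their contribution $B(\theta)$ to $H_{\mathbf y}$ is a fixed continuous positive function. For every $y_j\ge A$, monotonicity gives
$$g_j(y_j-1)\min_{[1,2]}B\le2g_j(y_j)\max_{[-1,0]}B .$$
Thus $g_j(y-1)\le Cg_j(y)$ for $y\ge A$. It follows that, for each integer $T$ and all large $y$, the function $K_j(y,\cdot)$ is monotone on $[-T,T]$ with values in $[C^{-T},C^T]$.

By Helly's selection theorem, every sequence $y\to\infty$ has a subsequence along which $K_j(y,\cdot)$ converges pointwise on $\mathbb R$. Let $\Lambda_j$ be the set of these limits. Each $\psi\in\Lambda_j$ is positive and monotone, with $\psi(0)=1$.

*Step 2: the limits are proportional.* Choose any $\psi_i\in\Lambda_i$ for each $i\in\mathcal C$. Since the rates are free, we may run the corresponding sequences simultaneously. Bounded convergence gives $\int_IH_{\mathbf y}\to\int_I\prod_i\psi_i$ for every $I$. Comparing with (8), we see that $\prod_i\psi_i$ is almost everywhere constant. Changing only the $j$-th factor shows that any two members of $\Lambda_j$ are proportional almost everywhere.

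*Step 3: the limits are exponential.* We have $K_j(y-t,\theta)=K_j(y,t+\theta)/K_j(y,t)$. So if $\psi\in\Lambda_j$, then $\psi(t+\cdot)/\psi(t)\in\Lambda_j$ for every $t$. By Step 2, the right-continuous version $\psi_+$ satisfies $\psi_+(t+\theta)=c(t)\psi_+(\theta)$ for almost every $\theta$, and hence for every $\theta$.

Thus $\psi_+/\psi_+(0)$ is a monotone solution of $\chi(t+\theta)=\chi(t)\chi(\theta)$, and it equals $e^{a_j\theta}$ for some $a_j$. Since $\psi$ is monotone and $\psi_+$ is continuous, $\psi=\psi_+$. Since $\psi(0)=1$, we get $\psi(\theta)=e^{a_j\theta}$.

By Step 2, $\Lambda_j$ has only this element, so $K_j(y,\theta)\to e^{a_j\theta}$. Step 2 also gives $\sum_ia_i=0$. This proves (V).

Now $H_{\mathbf y}\to1$ locally uniformly, and (8) gives $Z\to1$. Hence $p_{\mathbf y}/p\to1$ locally uniformly, and Scheffé's lemma gives 1-robustness. ∎

We record a consequence. The model is $w$-robust if and only if
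$$\int wp<\infty\quad\text{and}\quad\int wp\,|H_{\mathbf y}-1|\to0 .\tag{9}$$
Indeed, each of the two statements implies $Z\to1$: the first by a), the second because $|Z-1|\le\int p|H_{\mathbf y}-1|$. When $Z\to1$ and $\int wp<\infty$, their equivalence follows from the identity
$$p(H_{\mathbf y}-1)=Z(p_{\mathbf y}-p)+(Z-1)p .$$

#### Proof of result b)

If $\int wMp<\infty$, then (9) follows by dominated convergence, because $M\ge1$ and $|H_{\mathbf y}-1|\le CM$.

If the model is $w$-robust, then by (9) there is $A\ge0$ such that $\int wpH_{\mathbf y}\le1+\int wp$ whenever $\omega\ge e^A$. Given $t$, choose each $y_i$, $i\in\mathcal C$, separately by Lemma 1 ii) or its reflection. Then $\omega\ge e^A$ and $H_{\mathbf y}\ge cM$ on $[t,t+1]$, with $c$ independent of $t$. Hence $cD_t\le1+\int wp$ for all $t$.

Finally, an additional fixed observation $y_*$ replaces $p$ by a multiple of $p(\theta)g_*(y_*-\theta)$. By (5),
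$$\int w(\theta)M(\theta)p(\theta)g_*(y_*-\theta)\,d\theta\le\sup_tD_t\ \sum_{j\in\mathbb Z}\ \sup_{\theta\in[j,j+1]}g_*(y_*-\theta)<\infty .$$
The first implication then applies to the enlarged model. ∎

#### Proof of result c)

Let $\ell(\theta)=\prod_{i\in\mathcal F\setminus\{0\}}g_i(y_i-\theta)$, which is bounded, and let $W=wM\ell$. If $q$ is the prior density of $\theta$, then $p\propto q\ell$. Under (V) and (2), we have $\int wMp\le C\int q<\infty$, and b) applies.

Conversely, suppose that the model is $w$-robust for every prior in the stated class. Then (V) holds by a). By Proposition 1, $W$ is lower semicontinuous and locally bounded. If $W$ is unbounded, there are therefore non-empty open intervals $I_j$, $j\ge1$, of length at most 1 and leaving every compact set, such that $W>4^j$ on $I_j$.

Let $q_j$ be a continuous probability density supported in $I_j$, and let $q_0$ be the standard normal density. The sum $q=\sum_{j\ge0}2^{-j-1}q_j$ is locally finite, so it is a continuous positive probability density. For this prior,
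$$\int_{I_j}wMp\ge c\,2^{-j-1}4^j\to\infty .$$
Thus $D$ is unbounded, which contradicts b). ∎

#### Proof of result d)

*Necessity.* Assume (9), and let $t\to\infty$. For $i\in\mathcal R$, Lemma 1 ii) with $A=0$ gives $y_i\ge t$ such that $K_i(y_i,\cdot)\ge cM_i$ on $[t,t+1]$. For $i\in\mathcal L$, slow variation gives $y_i\le-t$ such that $K_i(y_i,\cdot)\ge1/2$ on $[t,t+1]$, and $M_i\le C$ there by Proposition 1 b). Along these configurations $\omega\to\infty$, and
$$cD_t\le\int_t^{t+1}wpH_{\mathbf y}\le\int wp\,|H_{\mathbf y}-1|+\int_t^{t+1}wp\to0 .$$
The case $t\to-\infty$ is symmetric.

*Sufficiency.* For each positive integer $T$, we have $\int_{-T}^Twp\,|H_{\mathbf y}-1|\to0$. Also $\int_{|\theta|>T}wp\to0$ as $T\to\infty$. By symmetry, (9) follows once we show that
$$\sup_{\omega\ge1}\int_T^\infty wpH_{\mathbf y}\to0\quad\text{as }T\to\infty .$$
If $\mathcal R$ is empty, this holds because $H_{\mathbf y}\le CM\le C$ for $\theta\ge0$.

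Otherwise, take $j\in\mathcal R$ with a product-bounded tail. For $\theta\ge0$, we have $K_j=Q_j/g_j(\theta)\le CM_jQ_j$, and $K_i\le CM_i$ for the other conflicting sources. Lemma 1 iii) then gives
$$\int_T^\infty wpH_{\mathbf y}\le C\sum_{s=T}^\infty D_s\sup_{\theta\in[s,s+1]}Q_j(y_j,\theta)\le C\sup_{s\ge T}D_s ,$$
which tends to 0. ∎

### 7.4 Proof of Corollary 1

Let $U(\theta)=w(\theta)M(\theta)\prod_{i\in\mathcal F}g_i(-\theta)$. By Proposition 1 b) and c), condition (3) says that $U(\theta)\to0$ as $|\theta|\to\infty$.

Let $b=1+\max_{i\in\mathcal F}|y_i|$. The fixed tails are monotone and $wM$ is moderate. Hence, for large $t$ and $\theta\in[t,t+1]$,
$$c\,U(t+b)\le w(\theta)M(\theta)p(\theta)\le C\,U(t-b),$$
and the reflected bounds hold near $-\infty$. So the statements $U\to0$, $wMp\to0$ and $D_t\to0$ at $\pm\infty$ are equivalent. Theorem 1 d) gives the first assertion.

Since $M\ge1$, we also have $wp\to0$ at $\pm\infty$. Finally, $w|p_{\mathbf y}-p|$ tends to 0 locally uniformly, and it is at most $CwMp$ for large $\omega$. It therefore tends to 0 uniformly. ∎

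### 7.5 Proof of Theorem 2

Corollary 1 shows that i) implies ii). Since $M\ge h_1(1)/h_1$ on $[1,\infty)$, ii) implies iii). Suppose now that i) fails, and write $g=g_1$. By (5) and (7),
$$M(\theta)\le C_0M(\theta')\quad(0\le\theta\le\theta').\tag{10}$$
We first show that
$$J(y)=\int_0^y\frac{K(y,\theta)}{M(\theta)}\,d\theta$$
is unbounded. If $gM$ is bounded on $[0,\infty)$, then $J(y)\ge c\int_0^yQ(y,\theta)\,d\theta$, which is unbounded because i) fails.

Otherwise, take $\theta_j\to\infty$ with $g(\theta_j)M(\theta_j)\to\infty$, and $v_j\ge0$ with $g(v_j)/g(v_j+\theta_j)\ge M(\theta_j)/2$. Along a bounded subsequence of $(v_j)$, (6) would bound $g(\theta_j)M(\theta_j)$. Hence $v_j\to\infty$.

Put $y_j=v_j+\theta_j$ and fix $S>0$. For large $j$ and all $s\in[0,S]$, slow variation and (10) give
$$K(y_j,\theta_j-s)=\frac{g(v_j+s)}{g(y_j)}\ge\frac{M(\theta_j)}4\ge\frac{M(\theta_j-s)}{4C_0} .$$
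Thus $\liminf J(y_j)\ge S/(4C_0)$ for every $S$, and $J$ is again unbounded.

Since $J(y)\le y$, we can choose a strictly increasing sequence $u_j\to\infty$ with $J(u_j)\ge j^2$. Let $\varepsilon$ be continuous and non-increasing on $[0,\infty)$, with $\varepsilon(u_j)=1/j$. Let $N$ be the linear interpolation of the values $N(j)=\max\{M(0),\dots,M(j)\}$, $j=0,1,\dots$. Then $N$ is non-decreasing, and $N\asymp M$ on $[0,\infty)$ by (10) and moderation.

Take the prior density of $\theta$ to be
$$p(\theta)\propto\varepsilon(|\theta|)/N(|\theta|).$$
It is continuous, has monotone tails, and is integrable because $1/N\le Cg$ on $[0,\infty)$. It also satisfies $p(\theta)M(\theta)\to0$ as $\theta\to\infty$. But at $y_1=u_j$,
$$Z\ge\int_0^{u_j}p(\theta)K(u_j,\theta)\,d\theta\ge c\,\varepsilon(u_j)J(u_j)\ge cj .$$
By Theorem 1 a), the model is not fully robust, so iii) fails. ∎

### 7.6 Proof of Theorem 3

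Condition (V) holds. By continuity and (6), $g_i(y_i-\theta)\asymp g(|\theta|)$ for each fixed observation. The envelope (7) involves only the values of a function on one half-line. So Proposition 1 b) gives
$$M(\theta)\asymp M_h(\theta)^{|\mathcal R|}\quad(\theta\ge0),\qquad M(\theta)\asymp M_h(-\theta)^{|\mathcal L|}\quad(\theta\le0).$$
Since $M_h\ge1$, condition (2) with $w=1$ is equivalent to the boundedness of $g^kM_h^m$ on $[0,\infty)$.

If $k>\kappa m$, then eventually $M_h\le g^{-k/m}$, and this function is bounded. If $k<\kappa m$, choose $\kappa'\in(k/m,\kappa)$. Along some sequence tending to ∞, we have $g^kM_h^m\ge g^{k-\kappa'm}\to\infty$. If $k=m$, the condition is the boundedness of $gM_h$, which by (7) is the stated inequality. This proves a).

For the two priors in b), $p(\theta)\asymp g(|\theta|)^{k'}$, with $k'=k$ and $k'=k+1$ respectively. On the side with $m$ conflicts, $D_t\asymp g(|t|)^{k'}M_h(|t|)^m$. This is unbounded when $k'<\kappa m$, and Theorem 1 a) and b) show that full robustness fails. ∎

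### 7.7 Proof of Proposition 3

Ramp $j$ occupies $[t_j,t_j+j]$, and it is followed by a gap longer than $t_j$. The slopes $b_j/j$ tend to 0, so $\rho(u+1)-\rho(u)\to0$. Also $\rho$ is continuous, increasing, and at least $\alpha\log(1+u)$. Hence $h$ is admissible and slowly varying.

Since $b_j=O(\sqrt j)$, the ramps with $t_j\le2u$ have total height $O((\log u)^{3/4})=o(\log u)$. In particular, $\rho(u)\sim\alpha\log u$.

By (7), for $u\ge3$,
$$\log M(u)=\sup_{v\ge0}\{\rho(v+u)-\rho(v)\}.$$
Taking $v=t_{\lfloor u\rfloor}$ gives $\log M(u)\ge b_{\lfloor u\rfloor}$. This settles the case $\kappa=\infty$, and it gives the lower bound $(\kappa\alpha+o(1))\log u$ when $\kappa$ is finite.

For the upper bound, let $\kappa$ be finite. The interval $[v,v+u]$ meets at most one ramp with $t_j>2u$. If it meets none, the increment of $\rho$ is at most $\alpha\log(1+u)+o(\log u)$.

If it meets such a ramp, then $v>u$, so the term $\alpha\log(1+\cdot)$ contributes at most $\alpha\log2$. The ramp contributes at most
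$$\kappa\alpha\log j\cdot\min(1,u/j)\le\kappa\alpha\log u,$$
because $(\log s)/s$ decreases on $[3,\infty)$. The earlier ramps contribute $o(\log u)$.

These bounds are uniform in $v$, and $\kappa\ge1$. Hence $\log M(u)\sim\kappa\alpha\log u$, and the index is $\kappa$. ∎
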